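# Asymptotic Regularity Does Not Replace the Relaxation Bound in the Mann and Halpern Methods for Strictly Pseudocontractive Mappings

Claude

*Autonomous unpublished manuscript*

This paper studies the Mann and Halpern methods for a $k$-strictly pseudocontractive mapping when the constant relaxation parameter exceeds $1-k$, but the differences $x_{n+1}-x_n$ are assumed to tend to zero. For every such parameter, the cluster sets of bounded Mann sequences of this kind in $\mathbb R^d$, $d\ge2$, are exactly the continua that lie in a hyperplane. The examples are gradient methods for $C^\infty$ convex functions. A single planar mapping makes the Halpern method fail, from a suitable starting point, for every null sequence of anchor weights $a_n$. The Mann method also fails for a semialgebraic convex function on $\mathbb R^9$. Convergence is restored by square-summable differences (Mann) or by differences of order $o(\sqrt{a_n})$ (Halpern). The exponent $2$ cannot be increased, and $o$ cannot be replaced by $O$. As applications, we test the hypotheses of a published extragradient theorem, and we show that bounded sequences with vanishing differences do converge for analytic mappings and polyhedral split feasibility problems in $\mathbb R^d$.

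## 1. Introduction

Let $H$ be a real Hilbert space and let $0\le k<1$. A mapping $T\colon H\to H$ is $k$-strictly pseudocontractive if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\qquad\forall x,y\in H.\tag{1}$$
We write $F(T)$ for its fixed point set and put $T_\lambda=(1-\lambda)I+\lambda T$ for $\lambda>0$. Consider the iteration
$$x_{n+1}=a_nx_0+(1-a_n)T_\lambda x_n,\qquad a_n\in[0,1),\quad a_n\to0.\tag{2}$$
It is the Mann method if $a_n\equiv0$, and the Halpern method if $a_n>0$ and $\sum a_n=\infty$. The sequence is *asymptotically regular* if
$$\lim_{n\to\infty}\|x_{n+1}-x_n\|=0.\tag{3}$$

Suppose that $F(T)\ne\emptyset$. For $\lambda<1-k$, the Mann method converges weakly [1, 2] and the Halpern method converges strongly [3]. For $\lambda=1-k$, the mapping $T_\lambda$ is still nonexpansive, and both conclusions hold under (3). For the Mann method this is Opial's theorem [4].

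In 2020, Rezapour, Wang, and Zakeri [5] considered the extragradient algorithm
$$\begin{cases}\Theta(v_n,y)+\langle Mx_n,y-v_n\rangle+r_n^{-1}\langle y-v_n,v_n-x_n\rangle\ge0,\quad\forall y\in C,\\ z_n=P_C(v_n-\lambda_n\nabla f_{\alpha_n}v_n),\qquad y_n=P_C(v_n-\lambda_n\nabla f_{\alpha_n}z_n),\\ x_{n+1}=a_nx_0+b_nx_n+c_n\big((1-\beta_n)Sy_n+\beta_nT_{\gamma_n}z_n\big).\end{cases}\tag{4}$$
Here $\Theta$ is an equilibrium bifunction, $M$ is $\alpha$-inverse strongly monotone, $S$ is nonexpansive, and $\nabla f_{\alpha_n}=A^*(I-P_Q)A+\alpha_nI$. They take Halpern weights $a_n$, with $a_n+b_n+c_n=1$, $\sum\alpha_n<\infty$, and $\gamma_n\in(k,1)$. The parameters $b_n,c_n,\beta_n$ stay in a compact subset of $(0,1)$, while $\lambda_n$ and $r_n$ stay in compact subsets of $(0,\|A\|^{-2})$ and $(0,2\alpha)$. Their Theorem 1 asserts strong convergence to a common solution whenever one exists and (3) holds.

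The proof in [5] uses the nonexpansiveness of $T_{\gamma_n}$, which is guaranteed only for $\gamma_n\le1-k$. The stated range is probably a slip, but it raises a real question. Algorithm (4) contains (2) for every $\lambda\in(0,1)$, and the usual counterexample for $\lambda>1-k$, an exploding linear recursion, is excluded by (3). Can (3) take the place of the bound $\lambda\le1-k$?

For iterates of a continuous self-map of a compact interval, (3) implies convergence [6]. In $\mathbb R^d$, a bounded sequence satisfying (3) has a continuum, that is, a nonempty compact connected set, as its cluster set [7]. Nontrivial continua occur for alternating projections with nonconvex sets [8], and for gradient flows and gradient descent with nonconvex functions [9, 10]. With convex objectives, nonconvergence is known for other dynamics, including exact line search [11], the Frank–Wolfe algorithm [12], and Nesterov's flow with low damping [13]. These examples do not cover (2). On the positive side, bounded sequences of semialgebraic descent methods converge under sufficient decrease and relative error conditions [14].

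We answer the question in the negative for every $\lambda>1-k$. Theorem 1 identifies all cluster sets of bounded asymptotically regular Mann sequences in $\mathbb R^d$. Theorem 2 treats arbitrary anchor weights in the plane, and Theorem 3 gives a semialgebraic example for the Mann method. Theorems 4 and 5 give conditions under which convergence survives.

In all our examples, a small oscillation across the fixed point set drives a drift along it. This mechanism is known from work on the edge of stability [15, 16]. Our task is to keep the drift from settling while the oscillation dies out, without losing convexity.

## 2. Preliminaries

A mapping $G$ is $\alpha$-inverse strongly monotone if $\langle Gx-Gy,x-y\rangle\ge\alpha\|Gx-Gy\|^2$ for all $x,y$. The metric projection onto a closed convex set $K$ is denoted by $P_K$. The notation specific to (4) is used again only in Corollary 1.

**Lemma 1** (see [1, 2]). *A mapping $T$ satisfies (1) if and only if $I-T$ is $\frac{1-k}2$-inverse strongly monotone. In that case, $T_\lambda$ is nonexpansive for $\lambda\le1-k$, the set $F(T)$ is closed and convex, and $x_n\rightharpoonup x$ together with $x_n-Tx_n\to0$ implies $x\in F(T)$.*

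**Lemma 2** (Baillon–Haddad; see [17]). *If $f$ is convex and $\nabla f$ is $L$-Lipschitz, then $\nabla f$ is $(1/L)$-inverse strongly monotone.*

**Lemma 3** (see [4, 17]). *Let $K\ne\emptyset$. If $\lim\|x_n-z\|$ exists for every $z\in K$ and all weak cluster points of $\{x_n\}$ lie in $K$, then $\{x_n\}$ converges weakly to a point of $K$.*

**Lemma 4** (see [18]). *Let $s_n\ge0$ and $s_{n+1}\le(1-a_n)s_n+a_nt_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$, and $\limsup t_n\le0$. Then $s_n\to0$.*

*Remark 1.* Let $\lambda>1-k$ and put $L=2\lambda/(1-k)>2$. If $f$ is convex with $L$-Lipschitz gradient, then Lemmas 1 and 2 show that $T=I-\lambda^{-1}\nabla f$ is $k$-strictly pseudocontractive. Moreover, $T_\lambda=I-\nabla f$. We say that $T$ is *generated by* $f$.

Fix a $C^2$ function $\chi_0\colon[0,\infty)\to[0,\infty)$ that vanishes exactly on $[0,2]$, with $\chi_0''$ nondecreasing and equal to $1/2$ on $[3,\infty)$. It can be chosen $C^\infty$, or piecewise polynomial and $C^m$ for any given $m\ge2$. Put $\chi(\xi)=\chi_0(\|\xi\|)$ and $\nu=\chi_0'(3)/3\in(0,1/6]$. The radial and tangential eigenvalues of $\nabla^2\chi$ at $\|\xi\|=s$ are $\chi_0''(s)$ and $\chi_0'(s)/s$. Hence
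$$0\preceq\nabla^2\chi\preceq\tfrac12I,\qquad\nabla^2\chi(\xi)\succeq\nu I\quad\text{for }\|\xi\|\ge3.\tag{5}$$

**Lemma 5.** *Let $L>2$. Let $\Phi(\xi,y)$ be $C^1$ on a product of two Euclidean spaces and $C^2$ outside a hyperplane. Suppose that, outside this hyperplane,*

*(a) $\|\nabla^2\Phi\|\le\min\{\nu,L-2\}$;*

*(b) $\Phi_{\xi\xi}\succeq\|\Phi_{\xi y}\|^2I$ whenever $\|\xi\|\le3$.*

*Then the following function is convex and has an $L$-Lipschitz gradient:*
$$f(\xi,y)=\|y\|^2+\chi(\xi)+\Phi(\xi,y).\tag{6}$$

*Proof.* Outside the hyperplane, (5) and (a) give $\nabla^2f\preceq LI$, and they give $\nabla^2f\succeq0$ where $\|\xi\|\ge3$. Where $\|\xi\|\le3$, the Hessian form at a vector $(p,q)$ is at least
$$\|\Phi_{\xi y}\|^2\|p\|^2-2\|\Phi_{\xi y}\|\,\|p\|\,\|q\|+\|q\|^2\ge0.$$
Integrating along segments that meet the hyperplane at most once, and using the continuity of $\nabla f$, we see that $\nabla f$ is monotone and $L$-Lipschitz. □

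We next construct a family of functions on $\mathbb R^{d-1}\times\mathbb R$. They have a barrier at each dyadic scale of $|y|$, and the $j$th barrier opens only when $\xi$ is near a target $\omega_j$.

Write $r=|y|$, $\ell_j=2^{-j}$, and $I_j=(\ell_{j+1},\ell_j]$. Fix $C^\infty$ functions $b,\zeta\colon\mathbb R\to[0,1]$ and $h\colon[0,\infty)\to[0,\infty)$ such that:

- $b$ is supported in $(1/2,1)$ and $(b^2)'(2/3)=1$;
- $\zeta$ is supported in $(1/3,4/3)$ and equals $1$ on $[1/2,1]$;
- $h(s)=s$ for $s\le16$, $0\le h'\le1$, and $h$ is eventually constant.

Put $B=\max|b'|$. For $j\ge0$, let $\|\omega_j\|\le1$ and $\varepsilon_j,\sigma_j\in(0,1]$. For $j<0$, put $\varepsilon_j=\sigma_j=1$. Define $\psi(0)=0$ and
$$\psi'(r)=\sum_{j\in\mathbb Z}\varepsilon_j\sigma_j\ell_j\,\zeta(r/\ell_j),\qquad\Phi(\xi,y)=\eta\Big[\sum_{j\ge0}\varepsilon_j\ell_j^2\,b(r/\ell_j)^2\,h(\|\xi-\omega_j\|^2)-\psi(r)\Big].\tag{7}$$

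At each $r>0$, at most two terms of each sum are nonzero, and their scales $\ell_j$ are comparable to $r$. Thus $\Phi=O(\eta r^2)$, $\nabla\Phi=O(\eta r)$, and $\nabla^2\Phi=O(\eta)$, uniformly for $y\ne0$. In particular, $\Phi$ is $C^1$, with zero gradient on $y=0$. If $\|\xi\|\le3$ and $r\in I_j$ with $j\ge0$, then
$$\Phi_{\xi\xi}=2\eta\varepsilon_j\ell_j^2\,b(r/\ell_j)^2I,\qquad\|\Phi_{\xi y}\|\le16B\eta\varepsilon_j\ell_j\,b(r/\ell_j).$$
Both blocks vanish for $r>1$. We can therefore fix $\eta\in(0,1/4]$ so small that Lemma 5 applies.

Let $f$ be given by (6) and (7), and let $W=I-\nabla f$. For $r\in I_j$, we have $W(\xi,y)=(X(\xi,r),-\operatorname{sgn}(y)R(\xi,r))$, where
$$\begin{aligned}X&=\xi-\nabla\chi(\xi)-\mu(\xi-\omega_j),\qquad\mu=2\eta\varepsilon_j\ell_j^2\,b(r/\ell_j)^2\,h'(\|\xi-\omega_j\|^2)\in[0,\tfrac12],\\R&=r+\eta\varepsilon_j\ell_j\,(b^2)'(r/\ell_j)\,h(\|\xi-\omega_j\|^2)-\eta\psi'(r).\end{aligned}\tag{8}$$
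The terms containing $b$ are absent if $j<0$. Since $|\Phi_{yy}|\le1/6$, the function $R$ is increasing in $r$, and
$$\tfrac56r\le R(\xi,r)\le\tfrac76r,\qquad R(\xi,\ell_j)<\ell_j.\tag{9}$$

Also, $\nabla\chi(\xi)=\tau\xi$ with $\tau\in[0,1/2]$, so $\|X\|\le(1-\tau-\mu)\|\xi\|+\mu$. It follows that
$$\|X(\xi,r)\|\le s-\chi_0'(s),\qquad s=\max\{2,\|\xi\|\}.\tag{10}$$
The right-hand side is increasing in $s$ and is at least $2$.

Finally, for any null sequence $\{a_n\}$ we write
$$\bar a_n=\frac1n+\sup_{i\ge n/2}a_i.$$

**Lemma 6.** *Let $u\in\mathbb R^{d-1}$, $a_n\in[0,1)$, and $a_n\to0$. Suppose that $x_n=(\xi_n,y_n)$ satisfies $y_1\ne0$ and*
$$x_{n+1}=a_n(u,0)+(1-a_n)Wx_n,\qquad n\ge1.$$
*Put $r_n=|y_n|$. Then:*

*(i) $\{x_n\}$ is bounded, $0<r_n\to0$, and $\|x_{n+1}-x_n\|=O(r_n+\bar a_n)$. The index $j$ for which $r_n\in I_j$ never decreases.*

*(ii) If $\varepsilon_j$ and $\sigma_j$ are constant for $j\ge0$, then $r_n^2=O(\bar a_n)$.*

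*(iii) For large $j$, let $n_j$ be the last index with $r_{n_j}\ge\frac23\ell_j$. Then $n_j\to\infty$ and*
$$\|\xi_{n_j}-\omega_j\|^2\le\sigma_j+\frac{a_{n_j}}{\eta\varepsilon_j}.\tag{11}$$

*Proof.* We first control $\xi_n$. Put $s_n=\max\{2,\|\xi_n\|\}$, $g_n=\chi_0'(s_n)=\|\nabla\chi(\xi_n)\|$, and $\bar s=\max\{s_1,\|u\|\}$. By (10),
$$s_n\le\bar s,\qquad s_{n+1}\le s_n-g_n+\bar sa_n.$$
Summing over the indices in $[n/2,n]$, we find one of them, say $i$, with $g_i\le2\bar s\bar a_n$. Since $\chi_0'$ is nondecreasing and $1$-Lipschitz, we also have $g_{l+1}\le\max\{g_l,\bar sa_l\}$ for all $l$. Hence $g_n\le2\bar s\bar a_n$. In particular, $\|\xi_n\|\le3$ for all large $n$.

Next, $r_{n+1}=(1-a_n)R(\xi_n,r_n)$. By (9), $r_n$ stays positive and its index $j$ never decreases. While $r_n>1$, (8) gives $r_{n+1}\le r_n-\eta$. So there is $n_*$ such that $r_n\le1$ and $\|\xi_n\|\le3$ for $n\ge n_*$.

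Fix $j\ge0$, and abbreviate $\ell=\ell_j$, $\sigma=\sigma_j$, $e=\eta\varepsilon_j$, and $q_n=\|\xi_n-\omega_j\|^2$. Let $n\ge n_*$ with $r_n\in I_j$, and write $b$ for $b(r_n/\ell)$. Then $q_n\le16$, and (8) gives
$$r_{n+1}\le r_n+e\ell(2Bbq_n-\sigma)\le r_n-\frac{e\ell\sigma}2+\frac{32B^2e\ell}{\sigma}b^2q_n.\tag{12}$$
By (5) and $\nabla\chi(\omega_j)=0$, we can write $\nabla\chi(\xi_n)=J(\xi_n-\omega_j)$ with $0\preceq J\preceq I/2$. Thus $\|X(\xi_n,r_n)-\omega_j\|^2\le(1-\mu)q_n$, where $\mu=2e\ell^2b^2$. With $D=(\|u\|+1)^2$, we obtain
$$q_{n+1}\le(1-2e\ell^2b^2)q_n+Da_n.\tag{13}$$
Put $V_n=r_n+16B^2q_n/(\ell\sigma)$. The terms containing $b^2q_n$ in (12) and (13) cancel, so
$$0\le V_{n+1}\le V_n-\frac{e\ell\sigma}2+\frac{16B^2D}{\ell\sigma}a_n,\qquad V_n\le\frac{1+256B^2}{\ell\sigma}.$$

Let $\theta_j=\eta\varepsilon_j\sigma_j^2\ell_j^2$ and $K=\max\{64B^2D,\,4+1024B^2\}$. If $a_n\le\theta_j/K$, then $V_{n+1}\le V_n-e\ell\sigma/4$. Consequently, during any interval of indices beyond $n_*$ on which $a_n\le\theta_j/K$, the sequence $r_n$ spends at most $K/\theta_j$ steps in $I_j$. Since $a_n\to0$, it leaves every $I_j$, and so $r_n\to0$. As $\|\nabla f(x_n)\|\le g_n+O(r_n)$, this proves (i).

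In case (ii), $\theta_j=4^{-j}\theta_0$. Let $n\ge2n_*$ and $r_n\in I_l$. Either $\sup_{i\ge n/2}a_i>\theta_l/K$, or the preceding count applies on $[n/2,n]$ to all $0\le j\le l$ and gives
$$\frac n2\le\sum_{j=0}^l\frac K{\theta_j}\le\frac{2K}{\theta_l}.$$
In both cases $\theta_l\le4K\bar a_n$. Hence $r_n^2\le4^{-l}\le4K\bar a_n/\theta_0$.

For (iii), we have $n_j\to\infty$ because $0<r_n\to0$. Let $n=n_j\ge n_*$ and $r^*=\frac23\ell$. Only the $j$th term of $\psi'$ is nonzero at $r^*$, so $R(\xi_n,r^*)=r^*+e\ell(q_n-\sigma)$. By monotonicity, $(1-a_n)R(\xi_n,r^*)\le r_{n+1}<r^*$. Together with (9), this gives
$$e\ell(q_n-\sigma)<a_nR(\xi_n,r^*)\le a_n\ell,$$
which proves (11). □

## 3. Nonconvergence and Convergence Results

We begin with the cluster sets of the Mann method.

**Theorem 1.** *Let $0\le k<1$, $\lambda>1-k$, $d\ge2$, and $\Lambda\subset\mathbb R^d$. The following statements are equivalent:*

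*(a) $\Lambda$ is the cluster set of a bounded asymptotically regular sequence $x_{n+1}=T_\lambda x_n$, for some $k$-strictly pseudocontractive $T\colon\mathbb R^d\to\mathbb R^d$.*

*(b) $\Lambda$ is a continuum contained in an affine hyperplane.*

*(c) There are a hyperplane $\Pi$ and a $k$-strictly pseudocontractive $T$, generated by a coercive $C^\infty$ convex function, such that every sequence $x_{n+1}=T_\lambda x_n$ is bounded and asymptotically regular, and has cluster set $\Lambda$ whenever $x_0\notin\Pi$.*

*Proof.* Clearly (c) implies (a).

Assume (a). Then $\Lambda$ is a continuum by Ostrowski's theorem [7], and $\Lambda\subset F(T)$. If $\Lambda$ lies in no hyperplane, the convex set $F(T)$ contains a closed ball, with center $z$ and radius $\varrho>0$. We adapt the classical argument for Fejér sequences whose target set has interior points [17]. Put $d_n=x_n-x_{n+1}=\lambda(I-T)x_n$. The monotonicity of $I-T$, tested against all points of the ball, gives $\langle d_n,x_n-z\rangle\ge\varrho\|d_n\|$. Once $\|d_n\|\le\varrho$, we get
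$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\varrho\|d_n\|.$$
Hence $\sum\|d_n\|<\infty$ and $\Lambda$ is a single point, a contradiction. This proves (b).

Assume (b). Statement (c) is invariant under similarities, so we may suppose that $\Pi=\{y=0\}$ and $\Lambda=\Lambda_0\times\{0\}$, with $\Lambda_0$ in the unit ball of $\mathbb R^{d-1}$. Fix a base point in $\Lambda_0$. For each $i$, connectedness gives a finite chain in $\Lambda_0$ with steps at most $1/i$ that starts and ends at the base point and visits a finite $1/i$-net. Concatenating these chains, we obtain $\omega_j\in\Lambda_0$ with cluster set $\Lambda_0$ and $\|\omega_{j+1}-\omega_j\|\to0$.

Use these targets in (7), with $\varepsilon_j=2^{-j^2}$ and $\sigma_j=2^{-j}$ for $j\ge0$, and take $\chi_0\in C^\infty$. Every derivative of $\Phi$ tends uniformly to zero as $y\to0$, so $f\in C^\infty$. Since $|\Phi|\le y^2/12$, the function $f$ is coercive. Let $T$ be generated by $f$.

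If $y_0=0$, then $y_n=0$ for all $n$, and $\xi_n$ moves monotonically toward the origin along a ray. The sequence therefore converges.

Let $y_0\ne0$. Lemma 6 with $a_n=0$ shows that $\{x_n\}$ is bounded and asymptotically regular, that $y_n\to0$, and that $\|\xi_{n_j}-\omega_j\|\le2^{-j/2}$ for large $j$. By (9), $r_{n_j}\le\frac65r_{n_j+1}<\ell_j$, so $r_{n_j}\in I_j$. Hence $r_n\in I_j\cup I_{j+1}$ for $n_j\le n\le n_{j+1}$.

The triangle with vertices $\xi_{n_j},\omega_j,\omega_{j+1}$ lies in the ball where $\nabla\chi=0$. By (8) and induction, it contains $\xi_n$ for all these $n$. Therefore
$$\|\xi_n-\omega_j\|\le2^{-j/2}+\|\omega_{j+1}-\omega_j\|,\qquad n_j\le n\le n_{j+1}.$$
The right-hand side tends to zero, so the cluster set of $\{x_n\}$ is $\Lambda$. □

The next theorem shows that no choice of anchor weights removes the failure. Its generating function has a Lipschitz gradient, but we do not claim higher smoothness.

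**Theorem 2.** *Let $0\le k<1$ and $\lambda>1-k$. There is a $k$-strictly pseudocontractive $T\colon\mathbb R^2\to\mathbb R^2$, generated by a convex function and having a fixed point, with the following property. For each $a'\in[0,1)$ there is $x_0$ such that, for every null sequence $\{a_n\}\subset[0,a']$, the sequence (2) is bounded, does not converge, and satisfies*
$$\|x_{n+1}-x_n\|=O\big(\sqrt{\bar a_n}\big).\tag{14}$$
*In particular, it is asymptotically regular.*

*Proof.* In (7), take $d=2$ and $\omega_j=(-1)^j$, $\varepsilon_j=1$, $\sigma_j=1/4$ for $j\ge0$. Lemma 6 requires an anchor on the line $y=0$ and an iterate off that line. To arrange this, choose $\vartheta\in C^\infty(\mathbb R)$ that is positive on $(4,5)$ and zero elsewhere, and put
$$\tilde f(\xi,y)=f(\xi,y)+\eta\,\vartheta(\xi)\sin y.$$
The new term has Hessian $O(\eta)$ and vanishes for $|\xi|\le4$. After decreasing $\eta$, Lemma 5 applies to $\tilde f$ as well. Let $T$ be generated by $\tilde f$. Then $0\in F(T)$.

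Put $u=4+(1-a')/2$ and $x_0=(u,0)$. We have
$$T_\lambda x_0=\big(u-\chi_0'(u),\,-\eta\vartheta(u)\big),\qquad2\le u-\chi_0'(u)\le u-\tfrac12.$$
Hence $y_1\ne0$ and $|\xi_1|\le u-(1-a')/2=4$. If $|\xi_n|\le4$ and $y_n\ne0$, then $T_\lambda x_n=Wx_n$. In that case, (9) and (10) give $y_{n+1}\ne0$ and
$$|\xi_{n+1}|\le a_nu+(1-a_n)(u-\tfrac12)\le4.$$

By induction, Lemma 6 applies. Parts (i) and (ii) give boundedness and (14). Part (iii) gives $\limsup_j|\xi_{n_j}-(-1)^j|\le1/2$. Thus $\limsup\xi_n\ge1/2$ and $\liminf\xi_n\le-1/2$. □

These two examples use infinitely many barriers and are not semialgebraic. The next one uses a different mechanism: a small rotating oscillation turns a large coordinate through a balance of angular momentum. The idea is analogous to the geometric phase of a deformable body [19].

**Theorem 3.** *Let $0\le k<1$, $\lambda>1-k$, and let $m\ge2$ be an integer. There is a $k$-strictly pseudocontractive $T\colon\mathbb R^9\to\mathbb R^9$, generated by a semialgebraic convex function of class $C^m$, for which some sequence $x_{n+1}=T_\lambda x_n$ is bounded and asymptotically regular and has a circle as its cluster set.*

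*Proof.* We call a function *Nash* if it is real analytic and semialgebraic. Write the points of $\mathbb R^9$ as $(\xi,y)$, with $\xi=(t,s)\in\mathbb C^2$ and $y=(r,v,w)\in\mathbb R\times\mathbb C^2$. Put
$$N=m+11,\qquad M=2N+1,\qquad g(r)=\Big(1+\frac1{1-r^2}-r^{2N+2}\Big)^{1/2}.$$
Let $\Sigma$ be the manifold parametrized, for small $r>0$, by
$$\Xi=\big(e^{i\theta},\,rg(r)e^{i\varphi}\big),\qquad Y=\big(r,\,re^{i(\theta+\varphi)},\,re^{i\varphi}\big).$$

*Step 1: a motion on $\Sigma$.* We seek a map $(r,\theta,\varphi)\mapsto(r\rho,\theta+\delta,\varphi+\gamma)$, where $\rho,\delta,\gamma$ depend only on $r$. Denote the image of $(\Xi,Y)$ by $(\Xi^+,Y^+)$. At the points of $\Sigma$, consider the covector
$$\alpha=\langle\Xi-\Xi^+,d\xi\rangle+\langle Y^+-Y,dy\rangle.$$
We want $\alpha$ to be the differential of a function. Its restriction to $\Sigma$ has the coefficients
$$\begin{aligned}\alpha_\theta&=-\sin\delta+r^2\rho\sin(\gamma+\delta),\\ \alpha_\varphi&=r^2\rho\big[-g(r)g(r\rho)\sin\gamma+\sin(\gamma+\delta)+\sin\gamma\big],\\ \alpha_r&=r\big\{(g(r)+rg'(r))[g(r)-\rho g(r\rho)\cos\gamma]+\rho[1+\cos(\gamma+\delta)+\cos\gamma]-3\big\}.\end{aligned}\tag{15}$$

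For $(r,\rho)$ near $(0,1)$, define
$$D=\frac1{g(r)g(r\rho)-1},\qquad c=\frac{1+r^4\rho^2-D^2}{2r^2\rho},$$
$$E=(g(r)+rg'(r))\big[g(r)-\rho g(r\rho)c\big]+\rho\Big[1+\frac{c-r^2\rho}D+c\Big]-3.$$
Since $D=1-\frac12r^2(1+\rho^2)+O(r^4)$, the singularity of $c$ at $r=0$ is removable, and all three functions are Nash near $(0,1)$. From $g(0)^2=2$ we get $E(0,\rho)=\rho-1$.

Let $p$ be the Taylor polynomial of order $M$ at zero of $r\mapsto E(r,1-r^M)$. The implicit function theorem gives a Nash function $\rho(r)$ with
$$E(r,\rho(r))=p(r),\qquad\rho(r)=1-r^M+O(r^{M+1}).\tag{16}$$
At $\rho=1$, we have $1/D=(1-r^2)^{-1}-r^{2N+2}$. Consequently,
$$1-c(r,1)=\frac{D(r,1)^2-(1-r^2)^2}{2r^2}=r^{2N}(1+O(r^2)).$$
From now on, let $\rho=\rho(r)$. By (16), $1-c=r^{2N}(1+O(r))$. For small $r>0$, we can therefore define small angles $\gamma,\delta$ by
$$e^{i\gamma}=c+i\sqrt{1-c^2},\qquad e^{i\delta}=\frac{1-r^2\rho e^{-i\gamma}}D.$$
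The second expression has modulus one by the definition of $c$. Both expressions extend to Nash functions at $r=0$, and
$$\gamma\sim\sqrt2\,r^N,\qquad\delta\sim\sqrt2\,r^{N+2}\qquad(r\downarrow0).\tag{17}$$

Now $\sin\delta=r^2\rho\sin\gamma/D$ and $e^{i(\gamma+\delta)}=(e^{i\gamma}-r^2\rho)/D$. Substitution in (15) gives $\alpha_\theta=\alpha_\varphi=0$ and $\alpha_r=rp(r)$. Hence $\alpha$ restricts on $\Sigma$ to $d\Psi$, where $\Psi(r)=\int_0^r\tau p(\tau)\,d\tau$ is a polynomial. By (16) and (17), $\alpha=O(r^N)$, and so $\Psi=O(r^{N+1})$.

*Step 2: a potential near $\Sigma$.* The torus acts isometrically by
$$(t,s,r,v,w)\mapsto(e^{i\theta}t,\,e^{i\varphi}s,\,r,\,e^{i(\theta+\varphi)}v,\,e^{i\varphi}w),$$
and this action preserves $\Sigma$ and $\alpha$. Use the coordinates $(r,t,S,V,Z)$, where $s=rS$, $v=rV$, and $w=rZ$. Then $\Sigma$ is the zero set of the invariant map
$$G=\big(|V|^2-1,\ |Z|^2-1,\ t\bar VZ-1,\ S\bar Z-g(r)\big)\in\mathbb R^6.$$

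At the point $(r,1,g(r),1,1)$, the matrix $dG$ is Nash in $r$ and has rank six, including at $r=0$. At this point, the covector $\alpha-d\Psi$ has Nash coefficients of order $O(r^N)$ in the new coordinates. By Step 1, it vanishes on $\ker dG$. Hence
$$\alpha-d\Psi=\langle\mu(r),dG\rangle,$$
where $\mu=(dG\,dG^{\mathsf T})^{-1}dG\,(\alpha-d\Psi)^{\mathsf T}$ is Nash and $O(r^N)$. By invariance, this identity holds at every point of $\Sigma$.

For small $r>0$, put
$$\Phi_0=\Psi(r)+\langle\mu(r),G\rangle+r^N\big(|t-V\bar Z|^2+|s-g(r)w|^2\big).$$
On $\Sigma$, the map $G$ vanishes and the last term vanishes to second order. Thus $d\Phi_0=\alpha$ there, that is,
$$\nabla_\xi\Phi_0=\Xi-\Xi^+,\qquad\nabla_y\Phi_0=Y^+-Y\qquad\text{on }\Sigma.\tag{18}$$
In the original coordinates,
$$\Phi_0=r^N\|\xi\|^2+r^{N-4}P,\tag{19}$$
where $P$ is a polynomial in the real coordinates of $(\xi,v,w)$, is affine in $\xi$, and has coefficients that are Nash in $r$ near zero.

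*Step 3: a global convex function.* Choose a piecewise polynomial $C^m$ function $\kappa\colon\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For small $\varrho>0$ and for $r>0$, put
$$\beta(y)=\kappa(r/\varrho)\,\kappa(|v|^2+|w|^2),\qquad\Phi=\kappa(\|\xi\|/3)\,\beta(y)^2\,\Phi_0,$$
with $\Phi=0$ for $r\ge2\varrho$. Extend $\Phi$ by $\Phi(\xi,-y)=\Phi(\xi,y)$, and by zero on $r=0$.

On the support of $\Phi$, all variables are bounded and $1/\varrho\le2/|r|$. By (19), the derivatives of $\Phi$ of order $l\le m$ are therefore $O(|r|^{N-4-l})$, uniformly in $\varrho$. So $\Phi$ is semialgebraic and $C^m$, and $\|\nabla^2\Phi\|=O(\varrho^{N-6})$. For $\|\xi\|\le3$, (19) also gives, uniformly in $\varrho$,
$$\Phi_{\xi\xi}=2\beta^2|r|^NI,\qquad\|\Phi_{\xi y}\|^2=O(\beta^2|r|^{2N-10}).$$
Since $N>10$, Lemma 5 applies when $\varrho$ is small. Take $\chi_0$ piecewise polynomial and $C^m$, and let $T$ be generated by the resulting function (6).

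*Step 4: the sequence.* Near the points of $\Sigma$ with $r$ small enough, $\chi=0$ and $\Phi=\Phi_0$. By (18) and the evenness of $f$ in $y$,
$$T_\lambda(\Xi,\pm Y)=(\Xi^+,\mp Y^+).$$
A sequence starting at such a point has the form $x_n=(\Xi_n,(-1)^nY_n)$, with $r_{n+1}=r_n\rho(r_n)$ and $\theta_{n+1}=\theta_n+\delta(r_n)$. By (16), $r_n\downarrow0$ and $r_{n+1}^{-M}-r_n^{-M}\to M$. Hence $r_n\sim(Mn)^{-1/M}$, and $\|x_{n+1}-x_n\|=O(r_n)\to0$.

By (17) and $N+2<M$, the increments $\delta(r_n)$ are positive, tend to zero, and have infinite sum. The cluster set is therefore the circle $\{|t|=1,\ s=0,\ y=0\}$. □

We now turn to sufficient conditions. The arguments for convergence in the next theorem are standard. What is new is the sharpness assertion.

**Theorem 4.** *Let $T$ be a $k$-strictly pseudocontractive mapping of a real Hilbert space, with $F(T)\ne\emptyset$. Let $\lambda>0$, and let $\{x_n\}$ satisfy (2) and (3).*

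*(i) The Mann method converges weakly to a fixed point if $\lambda\le1-k$ or $\sum\|x_{n+1}-x_n\|^2<\infty$.*

*(ii) The Halpern method converges strongly to $P_{F(T)}x_0$ if $\lambda\le1-k$ or $\|x_{n+1}-x_n\|=o(\sqrt{a_n})$.*

*For each $\lambda>1-k$, and already in $\mathbb R^2$, the exponent $2$ in (i) cannot be increased. Likewise, $o$ cannot be replaced by $O$ in (ii) for any of the weights $a_n=(n+2)^{-p}$, $0<p\le1$.*

*Proof.* We have
$$d_n:=x_{n+1}-x_n=a_n(x_0-x_n)-(1-a_n)\lambda(I-T)x_n.\tag{20}$$
For $z\in F(T)$, the monotonicity of $I-T$ gives
$$\|x_{n+1}-z\|^2\le(1-2a_n)\|x_n-z\|^2+2a_n\langle x_0-z,x_n-z\rangle+\|d_n\|^2.\tag{21}$$

In (i), $\lim\|x_n-z\|$ exists, either by nonexpansiveness or by (21). By (3), (20), and Lemma 1, all weak cluster points lie in $F(T)$. Lemma 3 applies.

In (ii), let $z=P_{F(T)}x_0$. If $\lambda\le1-k$, then $\|x_n-z\|\le\|x_0-z\|$ and
$$\|x_{n+1}-z\|^2\le(1-a_n)\|x_n-z\|^2+2a_n\langle x_0-z,x_{n+1}-z\rangle.\tag{22}$$
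If $\|d_n\|^2=o(a_n)$, the right-hand side of (21) is at most $(1-a_n)\|x_n-z\|^2+a_n(\|x_0-z\|^2+o(1))$, so $\{x_n\}$ is again bounded. In both cases, (3), (20), and Lemma 1 put all weak cluster points in $F(T)$. Hence $\limsup\langle x_0-z,x_n-z\rangle\le0$. Lemma 4, applied to (21) or (22), gives $x_n\to z$.

Finally, the nonconvergent sequences of Theorem 2 have $\|d_n\|=O(n^{-1/2})$ when $a_n\equiv0$, and $\|d_n\|=O(\sqrt{a_n})$ when $a_n=(n+2)^{-p}$. □

In finite dimensions, a geometric condition can take the place of a rate.

**Theorem 5.** *Let $W\colon\mathbb R^d\to\mathbb R^d$ be continuous, with $K=F(W)$ nonempty and convex. Suppose that every $z\in K$ has a neighborhood $U$ such that*
$$\langle x-Wx,z'-z\rangle\le0,\qquad\forall x\in U,\ z'\in K.\tag{23}$$
*Let $x_{n+1}=a_nx_0+(1-a_n)Wx_n$, where $a_n\in[0,1)$ and $a_n\to0$. If $\{x_n\}$ is bounded and asymptotically regular, then it converges to a point of $K$. This point is $P_Kx_0$ if $\sum a_n=\infty$.*

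*Proof.* Since $x_n-Wx_n\to0$, all cluster points lie in $K$. Let $u=P_Kx_0$, and let $z$ be a cluster point farthest from $u$. If $z=u$, we are done. Otherwise, take a closed ball $U$ about $z$, of radius $\varrho\le\|z-u\|/2$, on which (23) holds. For $x_n\in U$, (23) and $\langle x_0-u,z-u\rangle\le0$ give
$$\langle x_{n+1}-x_n,z-u\rangle\le a_n\langle x_0-x_n,z-u\rangle\le-\tfrac12a_n\|z-u\|^2.\tag{24}$$

Suppose that $x_n\notin U$ infinitely often. Take $x_{n_i}\to z$, and let $m_i\le n_i$ be the index at which the corresponding stay in $U$ began. Then $m_i\to\infty$. By (3), a subsequence of $\{x_{m_i}\}$ tends to a point $z'$ with $\|z'-z\|=\varrho$. By (24), $\langle z'-z,z-u\rangle\ge0$. Thus $\|z'-u\|^2\ge\|z-u\|^2+\varrho^2$, contrary to the choice of $z$.

Hence $x_n\in U$ eventually. Since $\varrho$ can be arbitrarily small, $x_n\to z$. Summing (24) now gives $\sum a_n<\infty$, so the case $z\ne u$ cannot occur when $\sum a_n=\infty$. □

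## 4. Applications

We first return to algorithm (4). We take $\alpha_n=0$, which satisfies the summability condition in [5].

**Corollary 1.** *Let $\{a_n\}$ be any sequence of Halpern weights and let $\alpha_n=0$. In each of the following cases, there are data in $\mathbb R^2$ with a common solution for which (4) generates a bounded, asymptotically regular, nonconvergent sequence:*

*(i) $k\in(0,1)$ is arbitrary, and all the parameter conditions listed after (4) hold.*

*(ii) $T=S=I$, the parameter $r_n$ is any prescribed constant $r>2\alpha$, and all the other conditions hold.*

*Thus the range $\gamma_n\in(k,1)$ in [5, Theorem 1] must be corrected. The constant $2\alpha$ in that theorem cannot be increased, even though (3) is assumed.*

*Proof.* Take $C=Q=\mathbb R^2$, $A=S=I$, $\Theta=0$, and $\lambda_n=1/2$. Let $b_n=(1-a_n)(1-c)$ and $c_n=(1-a_n)c$, with $c\in(0,1)$ chosen below. Then $y_n=z_n=v_n=x_n-r_nMx_n$.

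For (i), take $M=0$ and $r_n=\alpha$. Choose $c$, $\beta_n=\beta$, and $\gamma_n=\gamma>k$ in $(0,1)$ so that $\lambda=c\beta\gamma>1-k$. Then (4) becomes (2), and Theorem 2 applies.

For (ii), choose $c$ so that $\lambda=cr/(2\alpha)>1$. Let $T'$ be the mapping of Theorem 2 for this $\lambda$ and $k=0$. Then $M=(I-T')/(2\alpha)$ is $\alpha$-inverse strongly monotone, and (4) becomes (2) for $T'$. □

**Corollary 2.** *Let $L>0$, $\tau>2/L$, and $d\ge2$. Let $\Lambda$ be a continuum in a hyperplane of $\mathbb R^d$. There is a coercive $C^\infty$ convex function $g$ with $L$-Lipschitz gradient such that every sequence $x_{n+1}=x_n-\tau\nabla g(x_n)$ satisfies $\nabla g(x_n)\to0$ and $g(x_n)\to\min g$, while its cluster set is $\Lambda$ for almost every $x_0$.*

*Proof.* Apply Theorem 1(c) with $k=0$ and $\lambda=\tau L/2$, and put $g=f/\tau$. The values converge to the minimum because the sequence is bounded and its cluster points are minimizers. □

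The choice $\lambda=1$ in Theorem 1 also shows that Opial's theorem does not extend to $k$-strict pseudocontractions for any $k>0$, even for $C^\infty$ mappings of the plane.

**Corollary 3.** *Let $T\colon\mathbb R^d\to\mathbb R^d$ be real analytic and strictly pseudocontractive, with $F(T)\ne\emptyset$. For every $\lambda>0$, the conclusion of Theorem 5 holds for $W=T_\lambda$.*

*Proof.* If $z,z'\in F(T)$, then $I-T$ vanishes on the segment between them and, by analyticity, on the whole line through them. Monotonicity gives $\langle x-Tx,\,x-z-s(z'-z)\rangle\ge0$ for all real $s$. Hence $\langle x-Tx,z'-z\rangle=0$, and (23) holds. □

A semialgebraic $C^\infty$ function on $\mathbb R^d$ is analytic [20, Proposition 8.1.8]. So no example can be both $C^\infty$, as in Theorem 1, and semialgebraic, as in Theorem 3. We do not know the smallest dimension in which Theorem 3 holds.

Our last application concerns Byrne's CQ algorithm [21], whose usual step size bound is $2/\|A\|^2$.

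**Corollary 4.** *Let $C\subset\mathbb R^d$ and $Q\subset\mathbb R^l$ be polyhedra, let $A$ be linear, and suppose that $\Omega=C\cap A^{-1}Q\ne\emptyset$. For any $\lambda>0$ and any null sequence $\{a_n\}\subset[0,1)$, let*
$$x_{n+1}=a_nx_0+(1-a_n)P_C\big(x_n-\lambda A^*(I-P_Q)Ax_n\big).$$
*If $\{x_n\}$ is bounded and asymptotically regular, then it converges to a point of $\Omega$. This point is $P_\Omega x_0$ if $\sum a_n=\infty$.*

*Proof.* The mapping $W=P_C(I-\lambda A^*(I-P_Q)A)$ is continuous, and $F(W)=\Omega$ for every $\lambda>0$ [22]. In terms of normal cones,
$$x-Wx\in A^*N_Q(P_QAx)+N_C(Wx).$$
Let $z\in\Omega$. For $x$ near $z$, every constraint of $C$ that is active at $Wx$ is active at $z$. Likewise, every constraint of $Q$ that is active at $P_QAx$ is active at $Az$. Hence $x-Wx\in A^*N_Q(Az)+N_C(z)$, which implies (23). Theorem 5 completes the proof. □

## Data Availability

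No data were used in this study.
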